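\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,mdframed,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\w}{\mathsf w}
\newcommand{\Gm}{\mathcal G^{\mathrm{match}}}
\newcommand{\Err}{\mathcal E}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newmdenv[linewidth=0.8pt,skipabove=\baselineskip,skipbelow=\baselineskip]{resultbox}

\title{Sharp Euler--Maruyama error bounds for leaky integrate-and-fire networks with noisy currents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
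\maketitle

\begin{abstract}
A time-driven simulation of a leaky integrate-and-fire (LIF) network can shift, lose or create spikes. We consider finite current-based networks with exponential synapses, independent nonzero Brownian noise in every current, bounded Lipschitz inputs, and a deterministic subthreshold initial state. For feedforward networks of depth $L$, Dou, Chen, Lin and Xiao bounded the Euler--Maruyama mean-square error on matched spike histories by $O(h|\log h|^L)$, and the probability of a spike-count mismatch by $O(\sqrt{h|\log h|})$. Their bounds require further density, spike-count and tail hypotheses.

We remove these hypotheses and allow arbitrary recurrent weights. On every finite horizon, the mismatch probability, the expected total spike-time error, and the mean-square error over all trajectories are $O(h)$. These rates are exact, and no method that samples the noise at $O(1/h)$ prescribed times has a smaller order of mismatch. If excitation is subcritical, as it is in every feedforward or purely inhibitory network, the weak error for Lipschitz observables is $O(h)$ uniformly in time. The constants depend on the network.
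\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Motivation: why grazing trajectories set the error}

LIF networks are widely used in neuroscience and neuromorphic computing \cite{Gerstner}, and they are usually simulated with a fixed time step $h$. Some applications need the individual spikes of one trial, and others need only averages over long runs. The first requirement calls for a strong error bound. The second calls for a weak bound that does not deteriorate with the length of the run.

Below threshold the current-based model is linear with additive noise, so the Euler--Maruyama (EM) error is of order $h$. A voltage that turns around within $O(h)$ of threshold, however, may fire in the model and not in the simulation. One therefore expects errors of order one with probability of order $h$. The difficulty is that every spike amplifies earlier errors by an unbounded random factor, and the number of spikes is itself unbounded. We show that this amplification changes only the constant.

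\subsection{Related work}

\paragraph{Error bounds for noisy LIF networks.}
The closest work is that of Dou, Chen, Lin and Xiao \cite{DCLX}, from which we take the model, the scheme and the matched error criterion. Their main strong bound, for feedforward depth $L$, is $O(h(1+|\log h|)^L)$ in mean square on the event that spike counts agree \cite[Theorem 3.17]{DCLX}. It assumes isolated catch-up windows, conditional tail bounds for the voltage gap, boundary density bounds and a deterministic cap on spike counts. The logarithms disappear if one also assumes that the boundary density vanishes like a power of the crossing speed. Under rate, burst and sub-Gaussian spike-time hypotheses, they bound the mismatch probability by $O(\sqrt{h|\log h|})$ \cite[Lemma 3.20]{DCLX}. They also give conditional recurrent extensions, and finite-horizon weak order one under assumptions on the backward equation and the numerical marginals. A weak bound uniform in time is proposed as future work \cite[Section 8]{DCLX}.

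\paragraph{Resets and exit times.}
The first-order error of grid resets in deterministic networks, and its correction by interpolation, are discussed in \cite{Hansel,ShelleyTao}. Holberg and Salvi \cite{HS} prove almost sure differentiability of event times under transversality, a local property that does not control lost spikes. When noise acts across the boundary, discrete monitoring of an exit has order $1/2$, both weakly and in $L^1$ \cite{Gobet,BGG}.

\paragraph{Methods used here.}
Writing the voltage as a free part plus spike responses is standard \cite{Gerstner}. So is bounding the density of a Gaussian maximum by shifting the path in a positive direction \cite{DLS}. Our lower bound compares noise paths with equal samples, in the tradition of Clark and Cameron \cite{CC}. The long-time argument follows the perturbation strategy of Shardlow and Stuart \cite{SS}. It uses the Hairer--Mattingly proof of Harris' theorem \cite{HM} and a change of measure of the type used for kinetic equations in \cite{GW}. Harris' theorem was applied to a voltage--conductance neuron in \cite{DKXZ}. The main new step is a construction that assigns a separate Gaussian variable to each spike of the network and integrates these variables one at a time.

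\subsection{Contributions and interpretation}

All results hold under Assumption~\ref{ass}: noise in every current, bounded Lipschitz inputs, and a deterministic subthreshold start.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item \textbf{Strong error for arbitrary weights.} On a finite horizon, the scheme reproduces the whole order of firing with probability $1-O(h)$. The expected total spike-time error and the mean-square state error are $O(h)$, with no trajectories discarded.
\item \textbf{Matching lower bounds.} None of these rates can be improved, for any network. The lower bound on mismatch applies to every method based on prescribed samples of the noise.
\item \textbf{Weak order one for all time.} Under subcritical excitation, Lipschitz observables and firing rates have bias $O(h)$ uniformly in time. The law of the firing sequence on $[0,t]$ has total variation error $O((1+t)h)$.
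\end{enumerate}

\subsection{Notation}

We write $|\cdot|$ for the maximum norm and $a^+=\max(a,0)$, entrywise for vectors and matrices. Positive constants $C,c$ may change from line to line and never depend on $h$. They depend on the input $b$ only through its supremum and Lipschitz constant, except in Section~\ref{sec:lower}.

\begin{center}\small
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$X=(v,I)$, $N$, $\w$ & State, spike counts, firing sequence; superscript $h$ for EM\\
$t_m=mh$, $\underline s=h\lfloor s/h\rfloor$ & Grid times\\
$X^{[r]}$ & Path following EM up to the grid time $r$, then the exact dynamics\\
$G$, $\kappa$ & Free voltage and spike response kernel\\
$Z$ & Size of the initial state and the noise, see \eqref{eq:Z}\\
$[a_k,z_k]$, $\delta_k$ & Window for the $k$th network spike, and its tolerance\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Organization}

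The three theorems are stated in Section~\ref{sec:model}. We prove the strong bounds in Section~\ref{sec:strong}, their optimality in Section~\ref{sec:lower}, and the long-time weak bounds in Section~\ref{sec:weak}. Section~\ref{sec:disc} describes the limits of the results.

\section{Current-based LIF network and EM scheme}\label{sec:model}

\subsection{Continuous-time dynamics with reset}

We use units in which the membrane time constant is $\tau_{\mathrm v}=1$, the reset level is $V_{\mathrm r}=0$ and the threshold is $V_{\mathrm{th}}=1$. Put $\gamma=\tau_{\mathrm v}/\tau_{\mathrm c}$, where $\tau_{\mathrm c}$ is the synaptic time constant. For $1\le i\le n$,
\begin{equation}\label{eq:model}
dv_i=(I_i-v_i)\,dt-dN_i,\qquad
dI_i=-\gamma\bigl(I_i-b_i(t)\bigr)dt+\sigma_i\,dB_i+\sum_jW_{ij}\,dN_j .
\end{equation}
The $B_i$ are independent standard Brownian motions with filtration $(\mathcal F_t)$, and $N_i$ counts the times $s_i^1<s_i^2<\cdots$ at which $v_i(t^-)=1$. Paths are right-continuous and take values in $\mathsf D=\{(v,I):v_i<1\text{ for all }i\}$. In vector form,
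\[
dX=(AX+\mathbf b)\,dt+\Sigma\,dB+J\,dN,\qquad
A=\begin{pmatrix}-\mathrm{Id}&\mathrm{Id}\\0&-\gamma\,\mathrm{Id}\end{pmatrix},\quad
J=\begin{pmatrix}-\mathrm{Id}\\W\end{pmatrix},
\]
with $\mathbf b=(0,\gamma b)$ and $\Sigma B=(0,(\sigma_iB_i)_i)$. The voltage part of $e^{Au}J$ is
\[
\kappa_{ij}(u)=-e^{-u}\1_{\{i=j\}}+W_{ij}\beta(u),\qquad
\beta(u)=\int_0^ue^{-(u-s)}e^{-\gamma s}\,ds .
\]

\subsection{Euler--Maruyama scheme with grid reset}

For $t\in[t_m,t_{m+1})$ let
\[
X^h(t)=X^h(t_m)+(t-t_m)\bigl(AX^h(t_m)+\mathbf b(t_m)\bigr)+\Sigma\bigl(B(t)-B(t_m)\bigr).
\]
At $t_{m+1}$, each neuron $j$ with $v_j^h(t_{m+1}^-)\ge1$ fires: its voltage is set to $0$ and the column $W_{\cdot j}$ is added to $I^h$. This is the scheme of \cite[Section 4.2]{DCLX}. Its spike times and counts are $\hat s_i^k$ and $N_i^h$. A spike that never occurs has time $\infty$.

\begin{assumption}[Standing hypotheses]\label{ass}
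Every $\sigma_i$ is positive, $b$ is bounded and Lipschitz on $[0,\infty)$, the initial state $X(0)=X^h(0)=x\in\mathsf D$ is deterministic, and $0<h\le\frac12\min(1,1/\gamma)$. The matrix $W\in\R^{n\times n}$ is arbitrary.
\end{assumption}

\subsection{Error criteria}

The \emph{firing sequence} $\w(t)$ is the chronological list of the sets of neurons that fire at the successive spike times in $[0,t]$. It omits the times themselves, and it determines $N(t)$. As in \cite{DCLX}, put
\[
\Gm=\{N^h(T)=N(T)\},\qquad \varepsilon_i^k=\hat s_i^k-s_i^k,\qquad \psi(u)=(1-e^{-\gamma u})^2 .
\]
The outputs $Y$, $Y^h$ considered there satisfy
\begin{equation}\label{eq:output}
|Y^h-Y|^2\le C_Y\sum_i\sum_{k:\,s_i^k\le T}\psi(|\varepsilon_i^k|)\qquad\text{on }\Gm .
\end{equation}

\subsection{Main results}

\begin{resultbox}
\begin{theorem}[Strong error and mismatch]\label{thm:strong}
Under Assumption~\ref{ass}, for all $T>0$ and $p\ge1$ there is $C$, depending on the network, $x$, $T$ and $p$, such that
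\begin{align}
\Pp\bigl(N^h(T)\ne N(T)\bigr)\le\Pp\bigl(\w^h(T)\ne\w(T)\bigr)&\le Ch,\label{eq:s1}\\
\sup_{t\le T}\E\bigl[|X^h(t)-X(t)|^p+|N^h(t)-N(t)|^p\bigr]&\le Ch,\label{eq:s2}\\
\E\sum_{i,k}\bigl|\hat s_i^k\wedge T-s_i^k\wedge T\bigr|&\le Ch.\label{eq:s3}
\end{align}
Outputs satisfying \eqref{eq:output} obey $\E[|Y^h-Y|^2\1_{\Gm}]\le CC_Yh$. If they are uniformly bounded, then also $\E|Y^h-Y|^2=O(h)$.
\end{theorem}
\end{resultbox}

With $p=1$, \eqref{eq:s2} gives finite-horizon weak order one for every Lipschitz function of $(X(T),N(T))$. No compatibility with the reset is needed.

\begin{resultbox}
\begin{theorem}[Optimality]\label{thm:lower}
Under Assumption~\ref{ass}, fix $T>0$ and a neuron $i$. There is $c>0$ such that for all $M\ge1$, all deterministic times $u_1,\dots,u_M$ and all measurable functions $\hat N,\hat v$ of $B(u_1),\dots,B(u_M)$,
\begin{equation}\label{eq:l1}
\Pp\bigl(\hat N\ne N_i(T)\bigr)\ge c/M,\qquad \Pp\bigl(|\hat v-v_i(T)|\ge\tfrac14\bigr)\ge c/M .
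\end{equation}
For the EM scheme and all sufficiently small $h$,
\begin{equation}\label{eq:l2}
\Pp\bigl(\Gm\cap\{s_i^1\le T,\ |\varepsilon_i^1|\ge c\}\bigr)\ge ch .
\end{equation}
\end{theorem}
\end{resultbox}

Thus each quantity in \eqref{eq:s1}--\eqref{eq:s3} has exact order $h$, as does the matched mean-square error of $Y=s_i^1\wedge T$.

\begin{resultbox}
\begin{theorem}[Weak order one, uniformly in time]\label{thm:weak}
In addition to Assumption~\ref{ass}, suppose that the spectral radius of $W^+$ satisfies
\begin{equation}\label{eq:sub}
\rho(W^+)<\gamma .
\end{equation}
For each $\Theta>0$ there is $C$, depending on the network, $x$ and $\Theta$, such that for all $0\le s\le t\le s+\Theta$ and all $1$-Lipschitz $\Phi:\R^{3n}\to\R$,
\begin{equation}\label{eq:w1}
\bigl|\E\Phi\bigl(X^h(t),N^h(t)-N^h(s)\bigr)-\E\Phi\bigl(X(t),N(t)-N(s)\bigr)\bigr|\le Ch .
\end{equation}
Moreover, for all $t\ge0$,
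\begin{equation}\label{eq:w2}
|\E N^h(t)-\E N(t)|+d_{\mathrm{TV}}\bigl(\operatorname{Law}\w^h(t),\operatorname{Law}\w(t)\bigr)\le C(1+t)h .
\end{equation}
\end{theorem}
\end{resultbox}

In the original units, \eqref{eq:sub} reads $\tau_{\mathrm c}\,\rho(W^+)<V_{\mathrm{th}}-V_{\mathrm r}$. Feedforward networks and purely inhibitory networks have $\rho(W^+)=0$, however large their weights.

\section{Strong error via spike windows}\label{sec:strong}

We enclose each spike in a time window that must also contain the corresponding numerical spike. The length of one window determines the tolerance needed for the next. To estimate these lengths, we use the fact that a neuron needs some time to climb from reset to threshold. The noise it receives during that climb moves its next spike and no earlier one.

\subsection{Warm-up: one crossing of a random level}

\begin{lemma}[Level averaging]\label{lem:level}
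Let $U,\varphi$ be continuous on $[o,e]$ with $\varphi\ge g>0$, and put $U_y=U+y\varphi$ for $y\in\R$. Let $a(y)$ and $z(y)$ be the first times at which $U_y\ge1-\delta$ and $U_y\ge1+\delta$, each set to $e$ if there is no such time. Then, for every $t\in[o,e]$,
\[
\operatorname{Leb}\Bigl\{y:\bigl|\max_{[o,t]}U_y-1\bigr|\le\delta\Bigr\}\le\frac{2\delta}{g},
\qquad
\int_\R\bigl(z(y)-a(y)\bigr)dy\le\frac{2(e-o)\delta}{g}.
\]
\end{lemma}

\begin{proof}
The map $y\mapsto\max_{[o,t]}U_y$ increases with slope at least $g$, which gives the first bound. If $a(y)<t<z(y)$, then $y$ belongs to the set just estimated. Integration in $t$ gives the second bound.
\end{proof}

Both estimates are linear in $\delta$, and neither involves the crossing speed. This is why they can be iterated without loss.

\subsection{Pathwise bounds and approximate solutions}

For a grid time $r$, let $X^{[r]}$ follow the scheme on $[0,r]$ and \eqref{eq:model} afterwards, with the same $B$. The exact solution is $X^{[0]}$. Fix $T$, write $\|B\|=\sup_{t\le T}|B(t)|$, and set
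\begin{equation}\label{eq:Z}
\begin{gathered}
\Gamma(B)=\sup_{t\le T}\Bigl|\int_0^t\bigl(B(s)-B(\underline s)\bigr)ds\Bigr|,\qquad q(B)=\|B\|+\Gamma(B)/h,\\
Z_0=1+|x|+\|B\|,\qquad Z=1+|x|+q(B).
\end{gathered}
\end{equation}
Constants in this subsection do not depend on $x$ or on the switching times.

\begin{lemma}[Pathwise bounds]\label{lem:apriori}
For every continuous noise path, $\sup_{t\le T}(|X^{[r]}(t)|+|N^{[r]}(t)|)\le CZ_0$. In particular, spikes do not accumulate.
\end{lemma}

\begin{proof}
Drop the superscript, and let $s^*=\underline s$ for $s<r$ and $s^*=s$ otherwise. Gronwall's inequality in the current equation gives $\sup_{s\le t}|I(s)|\le C(Z_0+|N(t)|)$. Over an EM step before the reset, or along the exact flow, $v_i^+$ increases by at most the integral of $I_i(s^*)^+$. Each spike of $i$ lowers $v_i^+$ by at least $1$. Hence
\begin{equation}\label{eq:count}
N_i(t)\le1+\int_0^tI_i(s^*)^+\,ds .
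\end{equation}
Gronwall's inequality, applied up to the $k$th spike time for arbitrary $k$, now bounds $N$ and then $I$. Finally, $v_i\le1+h\sup|I|$, and the negative part of $v_i$ is at most $|x|+T\sup|I|$.
\end{proof}

Fix grid times $r\le r'$ with $r\le T$. From here through Proposition~\ref{prop:main}, write
\[
X=X^{[r]},\qquad \tilde X=X^{[r']}.
\]
These paths agree on $[0,r]$. Let $F=(G,H)$ solve $dF=(AF+\mathbf b)dt+\Sigma\,dB$ with $F(r)=X(r)$. We call $G$ the \emph{free voltage}.

\begin{definition}[$\eta$-solution]
A right-continuous path $\bar X=(\bar v,\bar I)$ with left limits, together with counting functions $\bar N_i$ having finitely many unit jumps, is an \emph{$\eta$-solution} on $[r,T]$ if
\begin{equation}\label{eq:eta}
\Bigl|\bar X(t)-F(t)-\int_{(r,t]}e^{A(t-s)}J\,d\bar N(s)\Bigr|\le\eta,\qquad \max_i\bar v_i(t)\le1+\eta
\end{equation}
for all $t\in[r,T]$, and $\bar v_i(t^-)\ge1$ whenever $\bar N_i$ jumps at $t>r$.
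\end{definition}

\begin{lemma}[Consistency]\label{lem:cons}
$X$ is a $0$-solution, and $\tilde X$ is an $\eta$-solution with $\eta=C(hZ_0^2+\Gamma(B))\le C_1hZ^2$.
\end{lemma}

\begin{proof}
The first claim is variation of constants. The path $\tilde X$ satisfies the integral form of \eqref{eq:model}, with $\tilde N$ in place of $N$, up to two remainders. One is the sum of the overshoots $\tilde v_i(t^-)-1$ at numerical spikes. There are at most $CZ_0$ of these, each at most $ChZ_0$. The other is
\[
\int_r^{t\wedge r'}\bigl[A\bigl(\tilde X(s)-\tilde X(\underline s)\bigr)+\mathbf b(s)-\mathbf b(\underline s)\bigr]ds .
\]
Since $\tilde X(s)-\tilde X(\underline s)=\Sigma(B(s)-B(\underline s))+O(hZ_0)$, this is at most $C(hZ_0+\Gamma(B))$. A remainder $\varrho$ in the integral equation contributes $\varrho(t)+\int_r^tAe^{A(t-s)}\varrho(s)ds$ to the solution, which proves the first part of \eqref{eq:eta}. The second follows from $\tilde v_i\le1+ChZ_0$.
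\end{proof}

\subsection{Construction of the windows}

Assume from now on that $r=0$ or $r\ge1$. The second case is needed only in Section~\ref{sec:weak}. Put
\[
d=\min\{1,\min_i(1-v_i(0))\}\ \text{ if }r=0,\qquad d=1\ \text{ if }r\ge1 .
\]
Constants may now depend on $x$ through $d$ only. Fix an observation time $\theta\in[r,T]$ and an integer $R\ge2$, and consider a noise path with $Z\le R$.

By Lemma~\ref{lem:apriori} there is $\Lambda=C_2R\ge1$ that is a Lipschitz constant for each of the following: the columns of $u\mapsto e^{Au}J$; the voltages $v_i$ between resets on $[0,T]$; and $G$ plus any sum of at most $\sum_iN_i(T)$ kernels $\kappa_{\cdot j}(t-s)$, after the last of their onset times $s$. Set
\[
\eta=C_1hR^2,\qquad \delta_1=3\eta,\qquad \ell=h\lfloor d/(4\Lambda h)\rfloor .
\]
We suppose that $hR^2\le c_0$, with $c_0$ so small that $\delta_1\le d/8$ and $\ell\ge2h$. Then $d/(8\Lambda)\le\ell\le d/(4\Lambda)$. \emph{Block $m$} is the interval $[r+m\ell,r+(m+1)\ell]$. A voltage rises by at most $d/2$ in time $2\ell$. Therefore
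\begin{equation}\label{eq:refr}
v_i(t)\ge1-d/4\ \Longrightarrow\ i\text{ does not fire in }[t-2\ell,t],\text{ and }t>2\ell\text{ if }r=0 .
\end{equation}

Start with $z_0=r$. At step $k\ge1$, define
\begin{equation}\label{eq:Vk}
V^k(t)=G(t)+\sum_{l<k}\kappa_{\cdot i_l}(t-s_l),\qquad t\ge z_{k-1},
\end{equation}
and proceed as follows.
\begin{enumerate}[leftmargin=2em]
\item If $\max_iV_i^k<1-\delta_k$ on $[z_{k-1},\theta]$, stop with \emph{success} and put $\mathcal L=\delta_k$.
\item Otherwise let $a_k$ be the first time in that interval at which some $V_i^k\ge1-\delta_k$, and let $i_k$ be the least such $i$. Put $m_k=\lfloor(a_k-r)/\ell\rfloor$ and $e_k=\min\{r+(m_k+1)\ell,\theta\}$. Stop with failure (F1) if $V^k_{i_k}<1+\delta_k$ on $[a_k,e_k]$.
\item Otherwise let $s_k$ and $z_k$ be the first times in $[a_k,e_k]$ at which $V^k_{i_k}\ge1$ and $V^k_{i_k}\ge1+\delta_k$. Put
\begin{equation}\label{eq:delta}
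\delta_{k+1}=\delta_k+\Lambda(z_k-a_k).
\end{equation}
Stop with failure (F2) if $\delta_{k+1}>d/8$.
\item Otherwise stop with failure (F3) if $V_j^k(a_k)\ge1-2\delta_{k+1}$ for some $j\ne i_k$. If there is no such $j$, window $k$ is \emph{complete} and we pass to step $k+1$.
\end{enumerate}
After any failure put $\mathcal L=1$.

\begin{lemma}[Windows trap spikes]\label{lem:trap}
Suppose windows $1,\dots,k$ are complete. Every $\eta$-solution has exactly $k$ spikes in $(r,z_k]$, and the $l$th is fired by $i_l$ in $[a_l,z_l]$. For $X$ it occurs at $s_l$. Whenever $a_k$ is defined, $V^k(a_k)=v(a_k)$.

The construction terminates. On success, $\tilde\w(\theta)=\w(\theta)$ and $|\tilde X(\theta)-X(\theta)|\le\mathcal L$.
\end{lemma}

\begin{proof}
Assume the statement for the first $k-1$ windows. From $z_{k-1}$ until the next spike of $X$ we have $v=V^k$. In particular $V^k(z_{k-1})<1$ in every coordinate. If $a_k>z_{k-1}$, then $V^k\le1-\delta_k$ on $[z_{k-1},a_k]$. In either case $X$ has no spike in $(z_{k-1},a_k]$, so $V^k(a_k)=v(a_k)<1$.

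From $z_{k-1}$ until its next spike, any $\eta$-solution satisfies
\begin{equation}\label{eq:close}
|\bar v-V^k|\le\eta+\Lambda\sum_{l<k}(z_l-a_l)=\delta_k-2\eta .
\end{equation}
Let window $k$ be complete. Since $X$ has already fired $k-1$ times, $V^k$ is $\Lambda$-Lipschitz. The definition of $z_k$ and the absence of (F3) give
\begin{equation}\label{eq:inwin}
V^k_{i_k}\le1+\delta_k,\qquad V_j^k<1-\delta_{k+1}\quad(j\ne i_k)\qquad\text{on }[a_k,z_k].
\end{equation}
If $\bar X$ had no spike in $(z_{k-1},z_k]$, then \eqref{eq:close} would give $\bar v_{i_k}(z_k)\ge1+2\eta$, contrary to \eqref{eq:eta}. Let $\bar s$ be its first spike time there. A neuron $j$ firing at $\bar s$ has $V_j^k(\bar s)>1-\delta_k$. Hence $\bar s\ge a_k$, and $j=i_k$ by \eqref{eq:inwin}. For $X$ itself, $\bar s=s_k$ because $v=V^k$ before $\bar s$.

Suppose the following spike time $t$ were in $(\bar s,z_k]$. We have $\kappa_{ji_k}(t-\bar s)\le-\1_{\{j=i_k\}}+\Lambda(z_k-a_k)$, so
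\[
\bar v_j(t^-)\le V_j^k(t)+\delta_{k+1}-\1_{\{j=i_k\}}<1\qquad\text{for every }j,
\]
by \eqref{eq:inwin} and $\delta_{k+1}\le1/8$. No neuron can then fire at $t$. This completes the induction.

Each complete window contains its own spike of $X$, so the construction terminates. On success at step $k$, \eqref{eq:close} excludes further spikes up to $\theta$. The two firing sequences therefore agree, and \eqref{eq:eta} gives $|\tilde X(\theta)-X(\theta)|\le\eta+\Lambda\sum_{l<k}(z_l-a_l)\le\delta_k$.
\end{proof}

\subsection{Averaging over one Gaussian variable per spike}

Let $\mathcal I$ be the set of pairs $(i,m)$ with $m\ge0$, $r+(m-1)\ell\ge0$ and $r+m\ell\le\theta$. Its cardinality $\nu$ is at most $CR$. For $(i,m)\in\mathcal I$, let
\[
\xi_{i,m}=\ell^{-1/2}\bigl(B_i(r+m\ell)-B_i(r+(m-1)\ell)\bigr)
\]
be the normalized increment over the block \emph{preceding} block $m$. For $y\in\R^{\mathcal I}$, let $\phi_y$ be the path from $0$ whose $i$th coordinate has slope $\ell^{-1/2}y_{i,m}$ on block $m-1$, and slope zero outside these blocks. Then $B=B^\perp+\phi_\xi$, where $\xi$ is a standard Gaussian vector independent of $B^\perp$.

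\begin{lemma}[Volume estimate]\label{lem:vol}
For every value of $B^\perp$,
\[
\int_{\R^{\mathcal I}}\bigl(\mathcal L\,\1_{\{Z\le R\}}\bigr)(B^\perp+\phi_y)\,dy\le h\,e^{CR\log R}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: itineraries.} An \emph{itinerary} is a possibly empty list $\pi=((i_l,m_l))_{l\le k}$ in $\mathcal I$ such that $m_l$ is nondecreasing, and $m_{l'}\ge m_l+2$ whenever $l<l'$ and $i_l=i_{l'}$. Its entries are distinct, so there are at most $(\nu+1)^\nu$ itineraries.

The pairs produced by the construction form an itinerary. Indeed, $v_{i_k}(a_k)\ge1-d/8$. By \eqref{eq:refr}, $(i_k,m_k)\in\mathcal I$, and an earlier spike $s_l$ of the same neuron satisfies
\[
r+m_l\ell\le s_l<a_k-2\ell<r+(m_k-1)\ell .
\]
If (F3) occurs at step $k$ because of neuron $j$, then $v_j(a_k)\ge1-d/4$. The same argument shows that appending $(j,m_k)$ again gives an itinerary.

\emph{Step 2: quantities attached to a fixed itinerary.} Fix $\pi$ of length $k$. The following definitions apply to every noise path, whether or not it produces $\pi$.

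Let $\mathcal S=\{i_l:m_l=0\}$, which is empty if $r=0$. Run the scheme up to $r$ with the thresholds of the neurons in $\mathcal S$ disabled during $(r-\ell,r]$. Let $G^\pi$ be the free voltage started at time $r$ from the resulting state. Define $V^l$ by \eqref{eq:Vk} with $G^\pi$ in place of $G$. Put $o_l=\max\{z_{l-1},r+m_l\ell\}$, and define $e_l$ as before. Let $a_l,s_l,z_l$ be the first times in $[o_l,e_l]$ at which $V^l_{i_l}$ is at least $1-\delta_l$, $1$, $1+\delta_l$, respectively, with default value $e_l$. Define $\delta_{l+1}$ by \eqref{eq:delta}. Finally, set
\[
Q_\pi=\frac8d\,\delta_{k+1}
+\1\Bigl\{\bigl|\max_{[o_k,e_k]}V^k_{i_k}-1\bigr|\le\delta_k\Bigr\}
+\1\Bigl\{m_k=m_{k-1},\ \bigl|V^{k-1}_{i_k}(a_{k-1})-1\bigr|\le2\delta_k\Bigr\},
\]
omitting the second term if $k=0$ and the third if $k\le1$.

Suppose a path with $Z\le R$ produces $\pi$, including the appended pair in case (F3). By \eqref{eq:refr}, no neuron of $\mathcal S$ fires in $[r-\ell,r]$, so $G^\pi=G$. By induction, every quantity defined by the construction equals its counterpart above. The first term of $Q_\pi$ then dominates $\mathcal L$ on success and on (F2), the second on (F1), and the third on (F3). Also $|\xi|\le\bar y:=2R\ell^{-1/2}$ when $Z\le R$. Thus
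\begin{equation}\label{eq:dom}
\mathcal L\,\1_{\{Z\le R\}}\le\sum_\pi Q_\pi\1_{\{|\xi|\le\bar y\}} .
\end{equation}

\emph{Step 3: triangular dependence.} Write $y_l=y_{i_l,m_l}$, and freeze $B^\perp$ and the coordinates of $y$ not listed in $\pi$. We claim that $y_l$ moves only coordinate $i_l$ of $G^\pi$, that it does so affinely, and that the slope on block $m_l$ is at least $g=c\ell^{3/2}$.

If $m_l\ge1$, the slope at time $t$ is
\[
\sigma_{i_l}\ell^{-1/2}\int_{r+(m_l-1)\ell}^{r+m_l\ell}\beta(t-s)\1_{\{s<t\}}\,ds .
\]
It vanishes up to time $r+(m_l-1)\ell$. On block $m_l$ it is at least $c\ell^{3/2}$, since $\beta(u)\ge cu$ on $[0,1]$.

If $m_l=0$, neuron $i_l$ cannot fire while $y_l$ acts, so no other neuron is affected and its own synaptic input is unchanged. After $j\le\ell/h$ steps, its current has slope at least $c\ell^{-1/2}jh$ in $y_l$. Its voltage at time $r$ therefore has slope at least $c\ell^{-1/2}h^2\sum_{j<\ell/h}j\ge c\ell^{3/2}$, where we use $\ell\ge2h$. The entries of $e^{Au}$ are nonnegative and its voltage diagonal is $e^{-u}$, so the claim follows in this case too.

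Now let $l<l'$. Either $i_l\ne i_{l'}$, or block $m_l$ ends no later than $r+(m_{l'}-1)\ell$. In both cases $G^\pi_{i_l}$ on block $m_l$ does not depend on $y_{l'}$. By induction, $a_l,s_l,z_l,\delta_{l+1}$ depend only on $y_1,\dots,y_l$.

\emph{Step 4: integration.} Given $y_1,\dots,y_{l-1}$, the interval $[o_l,e_l]$ and the tolerance $\delta_l$ are fixed. Lemma~\ref{lem:level} gives
\[
\int_{-\bar y}^{\bar y}\delta_{l+1}\,dy_l\le\Bigl(2\bar y+\frac{2\Lambda\ell}{g}\Bigr)\delta_l\le D\delta_l,\qquad D:=1+2\bar y+\frac6g\le CR^{3/2}.
\]
By the same lemma, the two indicators in $Q_\pi$ have $y_k$-integrals at most $2\delta_k/g$ and $4\delta_k/g$. For the latter, use the one-point interval $\{a_{k-1}\}$, which lies in block $m_k$ and does not depend on $y_k$. Integrate in the order $y_k,\dots,y_1$, and then over the remaining coordinates. This gives $\int_{|y|\le\bar y}Q_\pi\,dy\le CD^\nu\delta_1$. Summing in \eqref{eq:dom}, with $\nu\le CR$ and $\delta_1=3C_1hR^2$, proves the lemma.
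\end{proof}

The factor $e^{CR\log R}$ is absorbed by the Gaussian tail of the noise. The next lemma does this without H\"older's inequality, which would cost a power of $h$.

\begin{lemma}[Gaussian weight]\label{lem:gauss}
There are $c_1,C>0$, independent of $h$ and of the blocks, such that $\E e^{2c_1q(B)^2}\le C$ and, for measurable $Q\ge0$,
\[
\E\bigl[Q(B)e^{c_1q(B)^2}\bigr]\le C\sup_{B^\perp}\int Q(B^\perp+\phi_y)\,dy .
\]
\end{lemma}

\begin{proof}
At grid times, each coordinate of $h^{-1}\int_0^t(B(s)-B(\underline s))ds$ is a random walk with $\mathcal N(0,h/3)$ steps. An incomplete step contributes at most $2\|B\|$. The reflection principle gives the moment bound for small $c_1$. Since $q$ is a seminorm and $B^\perp=\E[B\mid B^\perp]$, Jensen's inequality gives $\E e^{2c_1q(B^\perp)^2}\le C$ as well.

Next, $q(\phi_y)\le2\int_0^T|\dot\phi_y|\le2\sqrt T\,\|y\|_2$. If $c_1\le1/(16T)$, then
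\[
c_1q(B^\perp+\phi_y)^2\le2c_1q(B^\perp)^2+\tfrac12\|y\|_2^2 .
\]
The density of $\xi$ is at most $e^{-\|y\|_2^2/2}$. Conditioning on $B^\perp$ finishes the proof.
\end{proof}

\subsection{The weighted error estimate}

Define
\[
\Err(\theta)=|\tilde X(\theta)-X(\theta)|+|\tilde N(\theta)-N(\theta)|+\1_{\{\tilde\w(\theta)\ne\w(\theta)\}} .
\]

\begin{proposition}[Weighted first-order bound]\label{prop:main}
Let $T,p>0$, and let $r\le r'$ be grid times with $r=0$ or $r\ge1$. Then
\[
\sup_{\theta\le T}\E\bigl[e^{pZ}\Err(\theta)\bigr]\le Ch\,e^{C|x|^{3/2}} .
\]
The constant does not depend on $h,r,r'$. It depends on $x$ only through $d$, and hence not at all when $r\ge1$.
\end{proposition}

\begin{proof}
For $\theta\le r$ the error is zero. Let $\theta>r$ and $R\ge2$. If $hR^2\le c_0$, Lemmas~\ref{lem:apriori} and~\ref{lem:trap} give $\Err(\theta)\le CR\mathcal L$ on $\{Z\le R\}$. If $hR^2>c_0$, Lemma~\ref{lem:apriori} gives $\Err(\theta)\le CR\le ChR^3$ there. In both cases, by Lemmas~\ref{lem:vol} and~\ref{lem:gauss},
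\[
\E\bigl[\Err(\theta)e^{c_1q(B)^2}\1_{\{Z\le R\}}\bigr]\le h\,e^{CR\log R}.
\]
On $\{R-1\le Z\le R\}$ we have $q(B)\ge u_R:=(R-2-|x|)^+$. Therefore
\[
\E\bigl[e^{pZ}\Err(\theta)\bigr]\le h\sum_{R\ge2}\exp\bigl(pR+CR\log R-c_1u_R^2\bigr).
\]
Since $pR+CR\log R\le C(1+|x|^{3/2}+u_R^{3/2})$, the sum is at most $Ce^{C|x|^{3/2}}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Take $r=0$ and $r'\ge T$. Proposition~\ref{prop:main} gives \eqref{eq:s1}. It also gives \eqref{eq:s2}, because $\Err^p\le(CZ)^{p-1}\Err$. The identity
\[
\sum_k\bigl|\hat s_i^k\wedge T-s_i^k\wedge T\bigr|=\int_0^T|N_i^h(t)-N_i(t)|\,dt
\]
then yields \eqref{eq:s3}. On $\Gm$, $s_i^k\le T$ implies $\hat s_i^k\le T$. Since $\psi(u)\le\gamma u$, the matched output bound follows from \eqref{eq:s3}. For bounded outputs, \eqref{eq:s1} controls the complement of $\Gm$.
\end{proof}

\section{Lower bounds via grazing trajectories}\label{sec:lower}

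We construct pairs of noise paths with the same samples. One member of each pair just misses the threshold, and the other reaches it.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Adding sample times only enlarges the class of estimators, so we may assume that $M$ is large.

\emph{Step 1: a tube with exactly one spike.} Choose $0<\tau<T/6$ such that $\beta'\ge\frac12$ and $|\kappa_{jk}+\1_{\{j=k\}}|\le\frac14$ on $[0,5\tau]$. Let $t_*$ be $T-2\tau$ or $T-3\tau$. Put $T'=t_*+3\tau$ and $K=[t_*-\tau,t_*+\tau]$. Choose smooth functions $f_j$ on $[0,T']$ with $f_j(0)=v_j(0)$ and $f_j'(0)=I_j(0)-v_j(0)$, such that:
\begin{itemize}
\item for $j\ne i$, $f_j<1$ everywhere and $f_j\le\frac12$ on $[t_*-\tau,T']$;
\item $f_i(t_*)=1$, $f_i<1$ elsewhere on $[0,t_*+2\tau]$, and $\max f_i=f_i(T')=\frac98$.
\end{itemize}
Define a $C^1$ path $B^0$ from $0$ by $\sigma_j\dot B^0_j=(\partial_t+\gamma)(\partial_t+1)f_j-\gamma b_j$. Integration by parts shows that the free voltage started from $x$ at time $0$ is
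\begin{equation}\label{eq:Gtube}
G_j(t)=f_j(t)+\sigma_j\int_0^t\beta'(t-s)(B_j-B^0_j)(s)\,ds .
\end{equation}
Let $\mathcal U_\epsilon=\{\sup_{[0,T']}|B-B^0|\le\epsilon\}$. On this tube, Lemma~\ref{lem:cons} shows that EM is a $C(\epsilon+h)$-solution. Thus, until their first spikes, the exact and numerical voltages are within $C(\epsilon+h)$ of $f$.

Fix $\epsilon$ small, and take $h$ small. Each of the two paths then has a first spike by time $T'$. It is fired by $i$ alone, in $K$ or after $t_*+2\tau$. We may assume $C(\epsilon+h)\le\frac1{16}$. After that spike, voltage $i$ stays below $\frac98+\frac1{16}-\frac34$, and the others stay below $\frac12+\frac1{16}+\frac14$. So there is no second spike by $T'$. With $\mu(B)=\max_KG_i$, the exact spike lies in $K$ if $\mu(B)\ge1$, and after $t_*+2\tau$ otherwise.

\emph{Step 2: a perturbation invisible to the samples.} Divide $[t_*-2\tau,t_*-\tau]$ into $2M$ equal cells, and select $M$ whose interiors contain no sample time. Let $\phi$ act on coordinate $i$ only. It is a nonnegative tent with slopes $\pm1$ on each selected cell, and zero elsewhere. Then $B$ and $B+\phi$ have the same samples, and
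\[
\sup\phi_i=\frac{\tau}{4M},\qquad \int\phi_i=\frac{\tau^2}{16M},\qquad \int\dot\phi_i^2=\frac\tau2 .
\]
By \eqref{eq:Gtube}, $\mu(B+\phi)\ge\mu(B)+c_2/M$ with $c_2=\sigma_i\tau^2/32$. Let $\zeta=\int\dot\phi_i\,dB_i$, which has law $\mathcal N(0,\tau/2)$. For a constant $C_3$ chosen below, put
\[
E=\mathcal U_{\epsilon/2}\cap\{|\zeta|\le C_3\}\cap\{1-c_2/M\le\mu<1\}.
\]
If $B\in E$, then $B$ and $B+\phi$ both lie in $\mathcal U_\epsilon$. The exact spike occurs after $t_*+2\tau$ for $B$, and by $t_*+\tau$ for $B+\phi$.

\emph{Step 3: $\Pp(E)\ge c/M$.} Let $\chi$ be the path with $\chi_i(t)=t$ and all other coordinates zero, and put $y_0=\epsilon/(4T')$. Adding $y\chi$ leaves $\zeta$ unchanged. It changes $G_i(t)$ by $y\sigma_i\int_0^t\beta$, so $y\mapsto\mu(B+y\chi)$ has difference quotients between two positive constants. Also $\mu(B^0)=1$, and $\mu$ is Lipschitz in the uniform norm.

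Hence there is $\epsilon'\in(0,\epsilon/4]$ with the following property. For large $M$ and every $B\in\mathcal U_{\epsilon'}$ with $|\zeta|\le C_3$, the set of $y\in[-y_0,y_0]$ with $B+y\chi\in E$ has measure at least $c/M$. Wiener measure has full support, so we can choose $C_3$ with $\Pp(|\zeta|>C_3)\le\frac12\Pp(\mathcal U_{\epsilon'})$. Fubini's theorem and the Cameron--Martin formula give
\[
\frac cM\le\int_{-y_0}^{y_0}\Pp(B+y\chi\in E)\,dy
=\int_{-y_0}^{y_0}\E\bigl[\1_Ee^{yB_i(T')-y^2T'/2}\bigr]dy\le C\,\Pp(E),
\]
since $B_i(T')$ is bounded on $E$.

\emph{Step 4: conclusion.} For measurable $E'\subset E$ we have $\Pp(E'+\phi)=\E[\1_{E'}e^{-\zeta-\tau/4}]\ge c\,\Pp(E')$. Consequently, an event that contains $B$ or $B+\phi$ for every $B\in E$ has probability at least $c/M$.

Take $t_*=T-2\tau$. For $B\in E$, the two paths have $N_i(T)=0$ and $N_i(T)=1$, and their values of $v_i(T)$ differ by at least $\frac34-\frac18$. An estimator takes the same value on both, which proves \eqref{eq:l1}.

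Now take $t_*=T-3\tau$, so that $T'=T$, and sample at $t_1,\dots,t_M$ with $M=\lceil T/h\rceil$. By Step 1, both paths belong to $\Gm$. They have the same numerical spike time, while their exact spike times differ by at least $\tau$. One of them has $|\varepsilon_i^1|\ge\tau/2$, which proves \eqref{eq:l2}.
\end{proof}

\begin{remark}[Spike-time errors are not sub-Gaussian]
The mismatch estimate of \cite{DCLX} assumes $\Pp(|\varepsilon_i^k|>\delta,\ s_i^k\le T+1)\le Ce^{-c\delta^2/h}$ \cite[Assumption 3.19]{DCLX}. By \eqref{eq:l2}, this cannot hold with constants independent of $h$ for any network satisfying Assumption~\ref{ass}. The resulting mismatch rate is nevertheless a valid upper bound, by \eqref{eq:s1}.
\end{remark}

\section{Weak error: an order-$1$ theorem uniform in time}\label{sec:weak}

We replace the scheme by the exact dynamics one period at a time. Each replacement changes the state by $O(h)$ in mean. One further unit of exact evolution turns this into an $O(h)$ change in total variation, which the network then forgets exponentially fast. Let $P_{s,t}$ denote the transition operator of \eqref{eq:model}.

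\subsection{Uniform moment bounds}

\begin{lemma}[Moments]\label{lem:mom}
Under \eqref{eq:sub} there are $C,c>0$, independent of $x$ and $h$, such that for $p\ge1$ and $t\ge0$,
\[
\|X(t)\|_{L^p}\le C\bigl(e^{-ct}|x|+\sqrt p\bigr).
\]
The same bound holds for $X^h$ at grid times. In particular, $\sup_{h,m}\E e^{a|X^h(t_m)|^{3/2}}<\infty$ for every $a>0$.
\end{lemma}

\begin{proof}
Choose $0<\lambda<\min\{1,\gamma-\rho(W^+)\}$ and put $\omega^\top=(1,\dots,1)\sum_{k\ge0}(W^+/(\gamma-\lambda))^k$. Then $\omega_i\ge1$ and $\omega^\top W^+\le(\gamma-\lambda)\omega^\top$. Write $I=H+WS$, where $H$ is the free current and $S(t)=\int_{(0,t]}e^{-\gamma(t-s)}dN(s)$.

The quantity $\mathcal V=\omega\cdot(S+v^+)$ does not increase at spikes, and $\mathcal V(0)\le C$. Between spikes, since $v_i^+\le1$,
\[
\dot{\mathcal V}\le\omega\cdot(I^+-\gamma S)\le-\lambda\,\omega\cdot S+C|H|\le-\lambda\mathcal V+C(1+|H|).
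\]
The Ornstein--Uhlenbeck process satisfies $\|H(t)\|_{L^p}\le e^{-\gamma t}|x|+C\sqrt p$. Minkowski's inequality gives the required bound for $\mathcal V$, and hence for $S$ and $I$. The negative part of $v_i(t)$ is at most $e^{-t}|x|+\int_0^te^{-(t-s)}|I(s)|ds$, so the bound holds for $v$ too.

For the scheme, take $S_{m+1}=(1-\gamma h)S_m+N^h(t_{m+1})-N^h(t_m)$, and let $H_m$ be the free EM current. Its coordinates are Gaussian with variance at most $\sigma_i^2/\gamma$. The same computation gives
\[
\mathcal V_{m+1}\le(1-\lambda h)\mathcal V_m+Ch(1+|H_m|),\qquad
(-v^h_i(t_{m+1}))^+\le(1-h)(-v^h_i(t_m))^++h|I^h(t_m)|,
\]
and we conclude with sums in place of integrals. The exponential moment follows by expanding the exponential.
\end{proof}

\subsection{Merging two silent trajectories}

\begin{lemma}[Merging]\label{lem:merge}
Let two adapted paths $X,\tilde X$ follow \eqref{eq:model} from time $s$ on, with the same noise, and let $0<\tau\le1$. There is a control $u$ supported in $[s,s+\tau]$ and linear in $\Delta=\tilde X(s)-X(s)$, with $\|u\|_{L^2}\le C\tau^{-3/2}|\Delta|$, such that the shift $\mathcal TB=B+\int_0^\cdot u$ has the following property. If neither path fires in $(s,s+\tau]$, then $\tilde X\circ\mathcal T$ does not fire there, and it equals $X$ from time $s+\tau$ on.
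\end{lemma}

\begin{proof}
Let $\varphi(t)$ be the voltage part of $e^{A(t-s)}\Delta$, and let $\chi(s+\tau y)=3y^2-2y^3$ for $y\in[0,1]$. Define
\[
\sigma_iu_i=-(\partial_t+\gamma)(\partial_t+1)(\chi\varphi_i).
\]
Then $|u|\le C\tau^{-2}|\Delta|$. Since $\chi(s)=\chi'(s)=0$, the shift changes the free solution by $-(\chi\varphi,(\partial_t+1)(\chi\varphi))$. If both paths are silent, then $\varphi=\tilde v-v$, so the shifted free voltage is $(1-\chi)\tilde v+\chi v$. This convex combination stays below threshold. At time $s+\tau$ we have $\chi=1$ and $\chi'=0$, so voltages and currents both agree. The later noise increments are unchanged.
\end{proof}

For an $\mathcal F_s$-measurable control supported in $[s,s+\tau]$ and $\Psi\ge0$, the Cameron--Martin formula gives
\begin{equation}\label{eq:CM}
\E[\Psi\circ\mathcal T\mid\mathcal F_s]=\E[\Psi\mathcal D\mid\mathcal F_s],\qquad
\E[\mathcal D\mid\mathcal F_s]=1,\qquad \E[\mathcal D^2\mid\mathcal F_s]=e^{\|u\|_{L^2}^2},
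\end{equation}
where $\mathcal D=\exp(\int u\cdot dB-\frac12\|u\|_{L^2}^2)$.

\begin{lemma}[Loss of memory]\label{lem:mix}
Under \eqref{eq:sub}, if $f$ is measurable and $|f(y)|\le1+|y|$, then
\[
|P_{s,t}f(y)-P_{s,t}f(0)|\le Ce^{-c(t-s)}(1+|y|),\qquad y\in\mathsf D,\quad 0\le s\le t .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:mom} there are $T_0\ge2$ and $K\ge1$ such that each $P=P_{s,s+T_0}$ satisfies $P|\cdot|(y)\le\frac12|y|+K$. Our estimates are uniform under time shifts of $b$, so take $s=0$.

\emph{Step 1: overlap.} Let $X,\tilde X$ be exact solutions from $y,y'$ with $|y|,|y'|\le8K$. For $a>0$ consider the event $\mathcal U=\{|B_i(t)+at|\le1\text{ for all }i\text{ and }t\le2\}$, which has positive probability. On $\mathcal U$, the free currents satisfy $H_i(t)\le C-\sigma_ia(1-e^{-\gamma t})/\gamma$, with $C$ independent of $a$. Hence $I_i^+\le C+C|N|$, and \eqref{eq:count} bounds $N(2)$ independently of $a$. For a large fixed $a$, all currents of both paths are therefore negative on $[1,2]$. Neither path fires in $(1,2]$.

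By Lemma~\ref{lem:apriori}, the control of Lemma~\ref{lem:merge} on $[1,2]$ has norm at most a constant on $\mathcal U$. Replace it by zero whenever it exceeds that constant. For a Borel set $O$, \eqref{eq:CM} and the Cauchy--Schwarz inequality give
\[
\Pp(\mathcal U)\le\Pp(X(2)\notin O)+\Pp\bigl(\tilde X(2)\circ\mathcal T\in O\bigr)
\le\Pp(X(2)\notin O)+C\,\Pp(\tilde X(2)\in O)^{1/2}.
\]
So $\Pp(X(2)\notin O)+\Pp(\tilde X(2)\in O)\ge\alpha$ for some $\alpha\in(0,1)$ independent of $y,y',O$. It follows that $d_{\mathrm{TV}}(P(y,\cdot),P(y',\cdot))\le1-\alpha$.

\emph{Step 2: contraction, following \cite{HM}.} Put $\epsilon=\alpha/(2K)$ and $m=|y|+|y'|$. Suppose $|f(y)-f(y')|\le2+\epsilon m$ for all $y,y'$. A maximal coupling gives
\[
|Pf(y)-Pf(y')|\le2d_{\mathrm{TV}}(P(y,\cdot),P(y',\cdot))+\tfrac12\epsilon m+2\epsilon K .
\]
This is at most $2+\frac34\epsilon m$ if $m\ge8K$, and at most $2-\alpha+\frac12\epsilon m$ otherwise. In both cases it is at most $\bar\alpha(2+\epsilon m)$ for a fixed $\bar\alpha<1$. Iterate over intervals of length $T_0$, and use Lemma~\ref{lem:mom} for the last incomplete interval.
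\end{proof}

\subsection{One-period and global weak error bounds}

\begin{proposition}[One period in weighted total variation]\label{prop:tv}
Let $r\le r'\le4$ be grid times with $r=0$ or $r\ge1$, and put $\theta=r'+1$. If $f$ is measurable and $|f(\w,y)|\le1+|y|$, then
\[
\bigl|\E f\bigl(\w^{[r]}(\theta),X^{[r]}(\theta)\bigr)-\E f\bigl(\w^{[r']}(\theta),X^{[r']}(\theta)\bigr)\bigr|\le Ch\,e^{C|x|^{3/2}},
\]
where $C$ depends on $x$ only through $d$.
\end{proposition}

\begin{proof}
Use the notation of Proposition~\ref{prop:main} with $T=5$. We may assume $f\ge0$. Call the two random variables $\Psi$ and $\tilde\Psi$. Let $\theta_j=\theta-2^{-j}$ for $j\ge0$. Both paths follow the exact dynamics after $\theta_0=r'$. Let $\jmath$ be the first $j$ for which $X$ has no spike in $(\theta_j,\theta_{j+1}]$, and define $\tilde\jmath$ likewise for $\tilde X$. Then $\{\jmath\ge j\}\in\mathcal F_{\theta_j}$, and $\jmath+1\le CZ$ by Lemma~\ref{lem:apriori}.

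Let $u_j,\mathcal T_j$ be given by Lemma~\ref{lem:merge} on $[\theta_j,\theta_{j+1}]$, so that $\|u_j\|_{L^2}\le C2^{3j/2}\Err(\theta_j)$. Put $\tilde\Psi_j=\tilde\Psi\1_{\{\tilde\jmath=j\}}$ and
\[
\Omega_j=\bigl\{\jmath=\tilde\jmath=j,\ \tilde\w(\theta_j)=\w(\theta_j),\ \|u_j\|_{L^2}\le1\bigr\}.
\]
On $\Omega_j$, the shift leaves $\tilde X$ unchanged up to $\theta_j$, keeps it silent until $\theta_{j+1}$, and makes it equal to $X$ afterwards. Thus $\Psi=\tilde\Psi_j\circ\mathcal T_j$ on $\Omega_j$. Lemma~\ref{lem:apriori} gives $\E[\tilde\Psi_j^2\mid\mathcal F_{\theta_j}]^{1/2}\le C(1+|\tilde X(\theta_j)|)\le CZ$. Apply \eqref{eq:CM} on the $\mathcal F_{\theta_j}$-event $\{\jmath\ge j,\ \|u_j\|_{L^2}\le1\}$, which contains $\Omega_j$, and use Cauchy--Schwarz on $\tilde\Psi_j(\mathcal D-1)$. We obtain
\[
\E[\Psi\1_{\Omega_j}]\le\E\tilde\Psi_j+C\,\E\bigl[Z\|u_j\|_{L^2}\1_{\{\jmath\ge j\}}\bigr].
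\]

Outside $\bigcup_j\Omega_j$, either $\|u_\jmath\|_{L^2}>1$ or $\Err(\theta_j)\ge1$ for some $j\le\jmath+1$. Also $\Psi\le CZ$ and $\sum_j\tilde\Psi_j=\tilde\Psi$. Summing over $j$ therefore gives
\[
\E\Psi-\E\tilde\Psi\le C\sum_{j\ge0}\E\bigl[Z2^{3j/2}\Err(\theta_j)\1_{\{j\le CZ\}}\bigr]
\le C\sum_{j\ge0}2^{-j}\,\E\bigl[e^{pZ}\Err(\theta_j)\bigr]
\]
for a sufficiently large constant $p$. Proposition~\ref{prop:main} bounds the last sum. Exchanging the roles of the two paths in the merging argument gives the opposite inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Let $r_k=kh\lceil1/h\rceil$, so that $1\le r_{k+1}-r_k\le2$. For a functional $\Psi$ of the path on $[0,t]$,
\begin{equation}\label{eq:tele}
\E\Psi(X^h)-\E\Psi(X)=\sum_{k:\,r_k\le t}D_k,\qquad D_k=\E\Psi(X^{[r_{k+1}]})-\E\Psi(X^{[r_k]}).
\end{equation}
For $k=0$ we use Propositions~\ref{prop:main} and~\ref{prop:tv} with $r=0$. For $k\ge1$ we condition on $\mathcal F_{r_{k-1}}$ and restart the clock at $r_{k-1}$. The propositions then apply with $r=r_1\ge1$, $r'=r_2\le4$ and initial state $X^h(r_{k-1})$, however close that state is to threshold. The factor $\exp(C|X^h(r_{k-1})|^{3/2})$ has bounded expectation, uniformly in $k$ and $h$, by Lemma~\ref{lem:mom}.

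\emph{Proof of \eqref{eq:w1}.} Take $\Psi=\Phi(X(t),N(t)-N(s))$, and assume $\Phi(0)=0$. At most $\Theta+4$ indices in \eqref{eq:tele} have $r_{k+1}+1>s$. For each of them, Proposition~\ref{prop:main} with $T=\Theta+5$ gives $|D_k|\le\E[\Err(s)+\Err(t)]\le Ch$.

For the other indices, both paths follow the exact dynamics from $r_{k+1}$ on. By Lemma~\ref{lem:apriori}, the function $\varphi(y)=\E[\Psi\mid X(s)=y]$ satisfies $|\varphi(y)|\le C(1+|y|)$. By Lemma~\ref{lem:mix},
\[
f=P_{r_{k+1}+1,s}\varphi-P_{r_{k+1}+1,s}\varphi(0)\quad\text{satisfies}\quad|f(y)|\le Ce^{-c(s-r_k)}(1+|y|).
\]
Proposition~\ref{prop:tv} gives $|D_k|\le Che^{-c(s-r_k)}$. Summing proves \eqref{eq:w1}.

\emph{Proof of \eqref{eq:w2}.} The bound on mean counts follows by adding \eqref{eq:w1} over consecutive time intervals. For total variation, let $\Psi$ be the indicator that $\w(t)$ belongs to a given set. If $r_{k+1}+1\le t$, the conditional expectation of $\Psi$ at time $r_{k+1}+1$ is the same $[0,1]$-valued function of the firing sequence and the state for both paths. Proposition~\ref{prop:tv} then gives $|D_k|\le Ch$. For the remaining indices, Proposition~\ref{prop:main} with $T=5$ gives the same bound. There are at most $1+t$ terms, and the constant does not depend on the set.
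\end{proof}

\section{Discussion}\label{sec:disc}

For a fixed network with noise in every current, the single-trial accuracy of EM on a finite horizon is now determined up to constants. Spike times have mean error of order $h$, and errors of order one occur with probability of order $h$. These rare errors make the root-mean-square order exactly $1/2$. They persist when final spike counts agree, because a spike missed at a graze can be fired later. By Theorem~\ref{thm:lower}, exact subthreshold integration or spike-time interpolation cannot improve the order of mismatch if it uses only the Brownian increments. That theorem does not cover adaptive sampling, or methods that also sample time integrals of the noise.

\paragraph{Constants and noise.}
Our constants are not explicit, and the proof lets them grow rapidly with $n$, the weights, $1/\min_i\sigma_i$ and, in Theorem~\ref{thm:strong}, the horizon. We make no claim that is uniform in width or depth. The conditional estimates of \cite{DCLX} are more informative in this respect, since they express the constants through rates and densities. Neurons without their own noise are not covered.

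\paragraph{Long times and strong recurrence.}
Theorem~\ref{thm:weak} compares laws. It does not say that two paths with common noise remain close forever, and it needs no sign condition on a Lyapunov exponent. Condition \eqref{eq:sub} enters only through Lemma~\ref{lem:mom}. Proving that moment bound for networks in which inhibition stabilizes supercritical excitation would extend the theorem to them.

\end{document}
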